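# On-line multi-level lot-sizing: optimal heuristics for assembly systems and worst case bounds for general networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study on-line heuristics for uncapacitated multi-level lot-sizing with time-invariant costs, nonnegative echelon holding costs, zero lead times and a setup of every item in the first period. For every assembly system with separable setup costs, we show that the best worst case ratio, with or without randomization, equals the value of a rent-or-buy game that depends only on the system. An optimal strategy for this game yields an optimal heuristic. For every acyclic network with demand for a single end product, even with monotone submodular setup costs, the construction gives worst case ratios of at most $4$ (deterministic) and $e$ (randomized). Neither constant can be lowered, even for serial systems. Finally, for separable setup costs and arbitrary demand for any number of items, we give an on-line heuristic with worst case ratio at most $L+1$ on acyclic networks with $L$ levels.

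## 1 Introduction

In the multi-level lot-sizing problem, products are made from components, which may have components of their own. Demand varies over a finite number of periods, and one looks for production periods for all items that minimize setup and holding costs. This is the lot-sizing problem of material requirements planning. It is usually solved on a rolling horizon, so setups are fixed before later demand is known. A heuristic that fixes the setups period by period, without using future demand, is called on-line.

For a single item, the limits of deterministic on-line heuristics are known. Bitran et al. (1984) give heuristics with worst case ratio 2. Axsäter (1985) shows that a large class of decision rules cannot do better, and Van den Heuvel and Wagelmans (2010) prove this for all on-line heuristics. Their paper is our starting point. Its worst case instance alternates long stretches of zero demand with short bursts of positive demand.

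Less is known for several levels. When all demand is given in advance, ratio 2 is achieved by Roundy (1993) for networks with one end product and by Levi et al. (2006) for assembly systems. Joneja (1991) gives a single-pass heuristic for assembly systems with a uniformly bounded worst case ratio. On-line bounds also follow from work on multi-level aggregation, of which lot-sizing in assembly systems is a special case (see Section 7.2). The bounds there are $2L$ for trees with $L$ levels (Ahmadian et al., 2026) and, for paths, $5$ without randomization (Bienkowski et al., 2013) and $e+1$ with it (Lu et al., 2026). To our knowledge, the best ratio that on-line heuristics can achieve in serial or assembly systems has not been determined.

We address three questions, under the assumptions of Section 2.1.

First, what is the best on-line heuristic for a given system? We answer this for every assembly system with separable setup costs (Theorem 8). The best ratio equals the value of a rent-or-buy game that describes a single burst of demand. So instances of the type used by Van den Heuvel and Wagelmans are worst case instances for all these systems, also against randomized heuristics.

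Second, does the ratio grow without bound as the product structure grows? With a single end product it does not. Over all acyclic networks with monotone submodular setup costs, the best uniform guarantees are exactly $4$ for deterministic and $e$ for randomized heuristics (Theorem 9).

Third, can anything be guaranteed when many products with unrelated demands share components? For separable setup costs we obtain ratio $L+1$, whatever the number of items (Theorem 12). We do not claim that this bound is best possible for $L\ge2$.

The rent-or-buy game is a form of multislope ski rental, for which the constants $4$ and $e$ are known. Our main contribution is a reduction to this game that loses nothing. We show that every demand sequence defines a list of numbers, each of which can be treated as a separate play of the game, for all items at once.

Section 2 introduces the model and the game. Section 3 turns strategies into heuristics. Section 4 constructs matching worst case instances and contains the main results. Section 5 works out small serial systems, and Section 6 treats several end products. Sections 7 and 8 discuss the results and conclude.

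## 2 Problem formulation, definitions and a game

### 2.1 The model

We use the following notation:

- $V$: set of items
- $T$: model horizon
- $r_{ij}\ge0$: units of item $i$ used in one unit of item $j$
- $h_j$: unit holding cost of item $j$
- $K(S)$: cost of setting up the items in $S\subseteq V$ in one period
- $d_{jt}\ge0$: external demand for item $j$ in period $t$
- $S_t$, $x_{jt}$, $I_{jt}$: items set up, production and ending inventory in period $t$

The problem is

$$
\begin{aligned}
C^*(d)=\min\ &\sum_{t=1}^T\Big(K(S_t)+\sum_j h_jI_{jt}\Big)\\
\text{s.t. }\ &I_{jt}=I_{j,t-1}+x_{jt}-\sum_k r_{jk}x_{kt}-d_{jt},\\
&x_{jt}=0\text{ if }j\notin S_t,\qquad x_{jt},I_{jt}\ge0,\qquad I_{j0}=0.
\end{aligned}
$$

Item $i$ is a *component* of $j$ if $r_{ij}>0$. An *end product* is not a component of any item. We make three assumptions throughout.

1. The component relation is acyclic, and the echelon holding costs $g_j=h_j-\sum_i r_{ij}h_i$ are nonnegative.
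2. The function $K$ is nondecreasing and submodular, with $K(\emptyset)=0$ and $K(\{j\})>0$. In particular it is subadditive. It is *separable* if $K(S)=\sum_{j\in S}K_j$.
3. Every solution has $S_1=V$. This is automatic if every end product has positive demand in period 1.

A *plan* is a sequence $S_1,\dots,S_T$. A *route* is a sequence $\pi=(i_1,\dots,i_m)$, $m\ge1$, in which each item is a component of the next. We also regard it as a set of items. Its weight is $w_\pi=g_{i_1}r_{i_1i_2}\cdots r_{i_{m-1}i_m}$. By induction, the weights of the routes ending in $j$ sum to $h_j$. The number of levels $L$ is the largest number of items on a route.

Given a plan, let $p_\pi(t)$ be the largest $p_1$ for which there are periods $p_1\le\dots\le p_m\le t$ with $i_k\in S_{p_k}$ for all $k$. A unit of item $i$ costs $g_i$ per period from its production until it leaves the system, alone or inside another item. It is therefore optimal to produce every unit as late as the plan allows. As in the route formulation of Roundy (1986), the cost of the plan is then

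$$
\sum_t K(S_t)+\sum_{j,t}d_{jt}E_j(t),\qquad\text{where } E_j(t)=\sum_{\pi\text{ ends in }j}w_\pi\,(t-p_\pi(t)). \tag{1}
$$

We have $E_j(1)=0$, and for $t\ge2$ the definition of $p_\pi$ gives

$$
\sum_i r_{ij}E_i(t)\ \le\ E_j(t)\ \le\ E_j(t-1)+h_j. \tag{2}
$$

Equality holds on the left if $j\in S_t$ and on the right if $j\notin S_t$.

In a *single-product system*, item 1 is the only end product and the only item with external demand. We write $d_t$ for this demand and exclude the trivial case $h_1=0$. An *assembly system* is a single-product system with separable setup costs in which every other item is a component of exactly one item. It is *serial* if no item has more than one component. Until Section 6 we consider only single-product systems and only routes that end in item 1.

### 2.2 On-line heuristics

**Definition 1** *A heuristic is on-line if it chooses $S_t$ irrevocably, knowing the system and the demand of periods $1,\dots,t$. It has look-ahead $l\ge0$ if it is also given $T$ and the demand of periods $t+1,\dots,t+l$.*

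As in Van den Heuvel and Wagelmans (2010), the on-line decisions are the setups. Every chosen setup is paid for, and the lot sizes follow from the demand that they turn out to cover.

The *worst case ratio* of a heuristic $A$ for a given system is the supremum of $C^A(d)/C^*(d)$ over all horizons and demand sequences. For a randomized heuristic, $C^A(d)$ is the expected cost, and $d$ does not depend on the random choices.

### 2.3 A rent-or-buy game

For $X\subseteq V$ and $a\ge0$ define

$$
H(X)=\sum_{\pi\not\subseteq X}w_\pi,\qquad \varphi(a)=\min_{X\subseteq V}\{K(X)+aH(X)\}.
$$

In the game a clock runs from 0 to an unknown value $a$. The player may buy any set $X$ at any moment for the price $K(X)$. Route $\pi$ costs rent at rate $w_\pi$ until a set containing it has been bought.

A *strategy* $\sigma$ is a finite list of pairs $(z_j,X_j)$, meaning that $X_j$ is bought when the clock passes the threshold $z_j\ge0$. Let $z_\pi=\min\{z_j:\pi\subseteq X_j\}$, with $z_\pi=\infty$ if there is no such $j$. The cost of the strategy is

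$$
c(\sigma,a)=\sum_{j:\,z_j<a}K(X_j)+\sum_\pi w_\pi\min\{a,z_\pi\}. \tag{3}
$$

The deterministic and the randomized value of the game are

$$
v=\inf_\sigma\ \sup_{a>0}\frac{c(\sigma,a)}{\varphi(a)},\qquad
\bar v=\inf_{\text{random }\sigma}\ \sup_{a>0}\frac{\mathbb E\,c(\sigma,a)}{\varphi(a)}.
$$

**Observation 1**

(a) *The function $\varphi$ is concave, nondecreasing and piecewise linear, and $\varphi(a)=ah_1$ whenever $ah_1\le K(\{1\})$.*

(b) *For every strategy, $c(\sigma,a)\ge\varphi(a)$.*

(c) *Both infima are attained.*

**Proof** (a) The function $\varphi$ is a minimum of finitely many nondecreasing affine functions. A set without item 1 has $H(X)=h_1$, and a set with item 1 costs at least $K(\{1\})$.

(b) Let $X$ be the union of the sets with $z_j<a$. By subadditivity, $c(\sigma,a)\ge K(X)+aH(X)$.

(c) Buying a set twice is useless. So a strategy can be identified with a point of the compact space $[0,\infty]^{2^V}$, where threshold $\infty$ means that the set is not bought. For fixed $a$, the cost (3) is lower semicontinuous on this space. Its expectation is then lower semicontinuous on the weakly compact set of probability distributions. Suprema of lower semicontinuous functions are lower semicontinuous, and so attain their minimum on compact sets. □

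## 3 Constructing heuristics from strategies

### 3.1 The critical values of a demand sequence

Fix $d_1,\dots,d_T$. We use an auxiliary single-item problem with unit holding cost 1, a free setup in period 1, and cost $z\ge0$ for every further setup. For $P\subseteq\{2,\dots,T\}$, let $Q(P)$ be the holding cost when the setup periods are $P\cup\{1\}$. The optimal cost is

$$
F(z)=\min_P\{z|P|+Q(P)\}.
$$

This function is concave and piecewise linear with slopes in $\{0,\dots,T-1\}$. Moreover, $F(0)=0$ and $F(z)=Q(\emptyset)$ for large $z$. Hence there are numbers $a_1\ge\dots\ge a_N>0$, with $0\le N\le T-1$, such that

$$
F(z)=\sum_{k=1}^N\min\{a_k,z\},\qquad Q(\emptyset)=\sum_{k=1}^N a_k. \tag{4}
$$

We call them the *critical values* of $d$. They do not depend on the system.

**Example 1** For $d=(1,1,1)$ we have $F(z)=\min\{3,\,z+1,\,2z\}=\min\{2,z\}+\min\{1,z\}$. The critical values are 2 and 1.

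For every $P$,

$$
Q(P)\ge\sum_{k>|P|}a_k. \tag{5}
$$

This is trivial if $|P|\ge N$. Otherwise take $z=a_{|P|+1}$, for which $z|P|+Q(P)\ge F(z)=z|P|+\sum_{k>|P|}a_k$.

### 3.2 A lower bound on the optimal cost

Lower bounds built from single-item problems are classical in multi-level lot-sizing (see Roundy, 1986, 1993). We need one that is a sum over the critical values.

**Lemma 2** *In every single-product system, $C^*(d)\ge K(V)+\sum_{k=1}^N\varphi(a_k)$.*

**Proof** Take any plan. Let $P_i$ be the set of periods $t\ge2$ with $i\in S_t$, and let $V_k=\{i:|P_i|\ge k\}$.

If two of the sets $S_2,\dots,S_T$ are incomparable, replace them by their union and intersection. This preserves the number of sets containing each item and does not increase the total setup cost. It strictly increases $\sum_t|S_t|^2$, so after finitely many steps the sets form a chain. That chain must be $V_1\supseteq\dots\supseteq V_{T-1}$. Hence the original plan has setup cost at least $K(V)+\sum_{k=1}^NK(V_k)$.

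Next consider a route $\pi$ in the original plan, and let $i\in\pi$ minimize $|P_i|$. The period $p_\pi(t)$ is not later than the last setup of $i$ up to period $t$. By (5),

$$
\sum_t d_t(t-p_\pi(t))\ \ge\ Q(P_i)\ \ge\sum_{k>|P_i|}a_k\ =\sum_{k:\,\pi\not\subseteq V_k}a_k.
$$

Multiplying by $w_\pi$ and summing shows that the holding cost is at least $\sum_k a_kH(V_k)$. Finally, $K(V_k)+a_kH(V_k)\ge\varphi(a_k)$. □

### 3.3 A single-item rule

The critical values depend on the whole demand sequence, so an on-line heuristic does not know them. The following rule nevertheless respects them.

Fix $z\ge0$. Let $F_t$ be the optimal cost of the auxiliary problem for $d_1,\dots,d_t$. Let $s_t$ be the earliest period that is the last setup period of an optimal solution of this $t$-period problem.

> **Rule $W(z)$.** Set up in period 1. In period $t\ge2$, set up if and only if $s_t$ is later than the rule's most recent setup.

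The rule is on-line, and $s_t$ is found by the recursion of Wagner and Whitin (1958). Karlin et al. (2003) use a related one-parameter family of rules to carry the ratio $e/(e-1)$ from ski rental to the single-level TCP acknowledgement problem.

**Lemma 3** *Let $P$ be the set of setups of $W(z)$ after period 1. Then*

$$
|P|\le|\{k:a_k>z\}|\qquad\text{and}\qquad Q(P)\le\sum_k\min\{a_k,z\}.
$$

**Proof** We first recall why $s_t$ is nondecreasing, which is the planning horizon property of Wagner and Whitin. Let $F_t(q)$ be the least cost of a $t$-period solution with last setup $q$. For $q<s_t$,

$$
F_{t+1}(q)-F_{t+1}(s_t)=F_t(q)-F_t(s_t)+(s_t-q)d_{t+1}>0.
$$

So $s_{t+1}\ge s_t$.

Let $1=t_0<t_1<\dots<t_m$ be the setups of the rule. We claim that for $t\ge t_j$ every optimal $t$-period solution has at least $j$ setups after period 1. This is clear for $j=0$. For $j\ge1$, the last setup $q$ of such a solution satisfies $q\ge s_t\ge s_{t_j}>t_{j-1}$. The part of the solution before $q$ is optimal for the first $q-1\ge t_{j-1}$ periods. By induction it has at least $j-1$ setups after period 1, and the claim follows.

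The smallest number of setups after period 1 in an optimal $T$-period solution is the right derivative of $F$ at $z$. By (4) this equals $|\{k:a_k>z\}|$, which proves the first inequality.

For $t\ge2$, deleting period $t$ from an optimal solution with last setup $s_t$ shows that $F_t\ge F_{t-1}+d_t(t-s_t)$. After the decision in period $t$, the most recent setup of the rule is not earlier than $s_t$. So the rule pays at most $F_t-F_{t-1}$ for holding $d_t$. Since $F_1=0$, summing gives $Q(P)\le F_T=F(z)$. □

### 3.4 The multi-level heuristic

> **Heuristic $A(\sigma)$.** For each pair $(z_j,X_j)$ of $\sigma$, run $W(z_j)$ on the demand for the end product. In period $t\ge2$, let $S_t$ be the union of the sets $X_j$ whose rule sets up in period $t$.

**Proposition 4** *In every single-product system, $C^{A(\sigma)}(d)\le K(V)+\sum_{k=1}^Nc(\sigma,a_k)$.*

**Proof** By subadditivity and Lemma 3, the setup cost after period 1 is at most

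$$
\sum_jK(X_j)\,|\{k:a_k>z_j\}|=\sum_k\ \sum_{j:\,z_j<a_k}K(X_j).
$$

Consider a route with $z_\pi<\infty$. Whenever $W(z_\pi)$ sets up, all items of $\pi$ are set up together. Hence $p_\pi(t)$ is not earlier than the last setup of this rule up to period $t$, and Lemma 3 gives

$$
\sum_td_t(t-p_\pi(t))\le\sum_k\min\{a_k,z_\pi\}.
$$

If $z_\pi=\infty$, the same inequality follows from $p_\pi(t)\ge1$ and (4). Multiply by $w_\pi$, sum over the routes, and compare with (3). □

**Corollary 5** *Every single-product system has a deterministic on-line heuristic with worst case ratio at most $v$, and a randomized one with worst case ratio at most $\bar v$.*

**Proof** Use $A(\sigma)$ with an optimal strategy $\sigma$. In the randomized case, draw $\sigma$ once before period 1. The critical values do not depend on $\sigma$, so Proposition 4 and Lemma 2 can be compared term by term. The term $K(V)$ does no harm because $v,\bar v\ge1$. □

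## 4 Worst case instances

We now show that Corollary 5 is tight for every assembly system. We first restrict the game to finitely many clock values, and then force a heuristic to play it repeatedly.

### 4.1 The game on a grid

Fix $0<\varepsilon<1$, and let $w_{\min}$ be the smallest positive route weight. Put $\alpha_0=0$ and $\alpha_j=\alpha_1(1+\varepsilon)^{j-1}$ for $j=1,\dots,m$, where $\alpha_1>0$ and $m\ge2$ satisfy

$$
\alpha_1h_1\le\varepsilon K(\{1\}),\qquad K(V)\le\varepsilon\,\alpha_mw_{\min}. \tag{6}
$$

A *grid strategy* consists of pairs $(\alpha_{j-1},X_j)$, $j=1,\dots,m$. The sets may be empty.

**Lemma 6** *For every random grid strategy $\sigma$ there is an index $J\in\{1,\dots,m\}$ with*

$$
\mathbb E\,c(\sigma,\alpha_J)\ge(1+\varepsilon)^{-2}\,\bar v\,\varphi(\alpha_J).
$$

*If $\sigma$ is deterministic, this holds with $v$ in place of $\bar v$.*

**Proof** Let $\rho=\max_J\mathbb E\,c(\sigma,\alpha_J)/\varphi(\alpha_J)$, so $\rho\ge1$. We change each realization $\sigma$ into a strategy $\sigma'$ in two steps.

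First, postpone the purchase of $X_1$ from 0 to $\alpha_1$. If $1\notin X_1$, this adds no rent. Otherwise it adds at most $\alpha_1h_1\le\varepsilon K(X_1)$.

Second, if some route of positive weight lies in none of the sets, add the pair $(\alpha_m,V)$. In that case $c(\sigma,\alpha_m)\ge\alpha_mw_{\min}$, so by (6) the new purchase costs at most $\varepsilon c(\sigma,\alpha_m)$.

There are three ranges for $a$.

- If $a\le\alpha_1$, then $c(\sigma',a)=ah_1=\varphi(a)$.
- If $\alpha_{J-1}<a\le\alpha_J$ with $J\ge2$, then $c(\sigma',a)\le(1+\varepsilon)c(\sigma,\alpha_J)$. By concavity, $\varphi(\alpha_J)\le(1+\varepsilon)\varphi(a)$.
- If $a>\alpha_m$, then no rent is paid beyond $\alpha_m$, so $c(\sigma',a)\le(1+2\varepsilon)c(\sigma,\alpha_m)$. Also $\varphi(\alpha_m)\le\varphi(a)$.

Thus $\mathbb E\,c(\sigma',a)\le(1+\varepsilon)^2\rho\,\varphi(a)$ for all $a$. The lemma follows from the definitions of $\bar v$ and $v$. □

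### 4.2 An instance for an arbitrary assembly system

Consider an assembly system and a heuristic with look-ahead $l$. The instance starts with $d_1=1$ and continues in *rounds*. Following Van den Heuvel and Wagelmans (2010), each round is a long gap followed by a burst.

Suppose that the instance has been built up to period $\tau$. Choose a positive integer $\gamma$ with

$$
\alpha_mh_1\big(\tau+m(l+1)\big)\le\varepsilon\gamma\,\varphi(\alpha_1). \tag{7}
$$

Put $t_0=\tau$ and $t_j=\tau+\gamma+j(l+1)$ for $j=1,\dots,m$. The round consists of periods $\tau+1,\dots,t_m$. A round of *size* $J$ has demand

$$
d_{t_j}=(\alpha_j-\alpha_{j-1})/\gamma\qquad(j=1,\dots,J)
$$

and zero demand in all other periods. The lengths of the rounds do not depend on their sizes, so the horizon can be announced in advance. The *cost of a round* consists of the terms of (1) that belong to its periods.

Positive demands are more than $l$ periods apart. Therefore the decisions up to period $t_j$ are the same for all sizes $J\ge j$. Likewise, the decisions in a round do not depend on the sizes of later rounds.

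**Lemma 7** *Fix the earlier rounds and the random choices of the heuristic. There is a grid strategy $\sigma$ such that, for every $J$, the heuristic pays at least $c(\sigma,\alpha_J)$ in a round of size $J$.*

**Proof** Run the heuristic on the round of size $m$. Each item $i$ has a unique route $\pi_i$ to the end product. Follow this route forward in time: take the first setup of $i$ after period $\tau$, then the first setup of the next item in the same or a later period, and so on. Let $f(i)$ be the period of the setup of item 1 reached in this way, with $f(i)=\infty$ if none is reached in the round. For periods $t$ of the round, $p_{\pi_i}(t)>\tau$ holds exactly when $t\ge f(i)$.

Let $\sigma$ be the grid strategy with

$$
X_j=\bigcup\{\pi_i:\ t_{j-1}<f(i)\le t_j\}.
$$

Now consider the round of size $J$. Its setups up to $t_J$ are those of the run above.

*Holding cost.* If $j\le J$ and $t_j<f(i)$, then $t_j-p_{\pi_i}(t_j)\ge\gamma$. Route $\pi_i$ then contributes at least $w_{\pi_i}(\alpha_j-\alpha_{j-1})$ for the demand of period $t_j$. If $t_{k-1}<f(i)\le t_k$, these contributions sum to $w_{\pi_i}\min\{\alpha_J,\alpha_{k-1}\}$, and $z_{\pi_i}\le\alpha_{k-1}$. If $f(i)=\infty$, they sum to $w_{\pi_i}\alpha_J$. In both cases they cover the rent of $\pi_i$ in (3).

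*Setup cost.* Fix an item $u$. All routes through $u$ coincide from $u$ onwards. So for such a route, $f(i)$ is determined by the setup of $u$ that is used in following it. Different indices $j\le J$ with $u\in X_j$ therefore correspond to different setups of $u$ in periods $\tau+1,\dots,t_J$. As $K$ is separable, the setup cost of the round is at least $\sum_{j\le J}K(X_j)$. □

**Theorem 8** *For every assembly system, the smallest worst case ratio of a deterministic on-line heuristic is $v$, and that of a randomized on-line heuristic is $\bar v$. These ratios are attained by $A(\sigma)$ for an optimal deterministic or random strategy $\sigma$. No fixed look-ahead lowers them.*

**Proof** The upper bounds are Corollary 5. For the lower bound, take a randomized heuristic with look-ahead $l$ and build $M$ rounds one after another.

Given the sizes of the earlier rounds, Lemma 7 defines a random grid strategy. Choose the size $J$ of the next round by Lemma 6. This choice uses only the distribution of the heuristic's decisions, so the resulting demand sequence is not random. The expected cost of the heuristic in the round is at least $(1+\varepsilon)^{-2}\bar v\varphi(\alpha_J)$.

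For comparison, let $X$ attain $\varphi(\alpha_J)$. Set up $X$ in period $\tau+\gamma+1$ and nothing else in the round. In the demand periods, $t-p_\pi(t)$ is at most $m(l+1)$ if $\pi\subseteq X$, and at most $\gamma+\tau+m(l+1)$ otherwise. The total demand of the round is $\alpha_J/\gamma$. By (7), the round costs at most

$$
K(X)+\alpha_JH(X)+\alpha_Jh_1\frac{\tau+m(l+1)}{\gamma}\ \le\ (1+\varepsilon)\varphi(\alpha_J).
$$

Let $Z\ge M\varphi(\alpha_1)$ be the sum of the values $\varphi(\alpha_J)$ over all rounds. The ratio on this instance is at least

$$
\frac{(1+\varepsilon)^{-2}\,\bar v\,Z}{K(V)+(1+\varepsilon)Z}.
$$

Letting $M\to\infty$ and then $\varepsilon\to0$ gives the lower bound $\bar v$. For a deterministic heuristic the grid strategies are deterministic, and the same argument gives $v$. □

### 4.3 The worst case over all single-product systems

It remains to bound the value of the game. The arguments for this come from multislope ski rental, and we include them because our game has a more general form. The doubling strategy is due to Bejerano et al. (2000) and Damaschke (2003), and its randomized version to Lotker et al. (2012). Bienkowski et al. (2020) use doubling for aggregation on trees when all requests arrive at once. The lower bounds for ski rental are due to Azar et al. (2017) and Meng (2026).

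Like Meng, we derive the lower bounds from *on-line bidding*. A bidder chooses an increasing sequence of bids in $\{1,\dots,n\}$ that ends with $n$. For an unknown $u\in\{1,\dots,n\}$, the bidder pays all bids up to and including the first that is at least $u$. The ratio is the maximum over $u$ of the (expected) payment divided by $u$. Chrobak et al. (2008) prove that, as $n\to\infty$, the best deterministic ratio tends to $4$ and the best randomized ratio tends to $e$.

**Theorem 9** *Every single-product system has a deterministic on-line heuristic with worst case ratio at most $4$, and a randomized one with worst case ratio at most $e$. For every $\delta>0$ there is a serial system on which no deterministic heuristic achieves $4-\delta$ and no randomized heuristic achieves $e-\delta$, even with a fixed look-ahead.*

**Proof** *Upper bounds.* Let $\Phi=\max_a\varphi(a)=\min\{K(X):H(X)=0\}$, and let $\beta=K(\{1\})\le\Phi$.

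For $0<b\le\Phi$, let $\zeta(b)$ be the smallest $a$ with $\varphi(a)=b$, and let $X(b)$ attain $\varphi(\zeta(b))$. For $b>\Phi$, put $\zeta(b)=\infty$ and let $X(b)$ be a set with $H=0$ and price $\Phi$. In either case, buying $X(b)$ and paying rent at rate $H(X(b))$ until $\zeta(b)$ costs at most $b$.

For $\theta>1$ and $0\le U<1$, put $b_j=\beta\theta^{\,j-1-U}$ for $j\in\mathbb Z$. Let $\sigma$ consist of the pairs

$$
\big(\zeta(b_{j-1}),\,X(b_j)\big)\qquad\text{for all }j\ge2\text{ with }b_{j-1}\le\Phi.
$$

For $a\le\zeta(b_1)$ nothing is bought, and the cost is $ah_1=\varphi(a)\le b_1$. For $j\ge2$, the stage from $\zeta(b_{j-1})$ to $\zeta(b_j)$ costs at most $b_j$, including its purchase. This stage is entered only if $b_{j-1}\le\varphi(a)$. Hence

$$
c(\sigma,a)\le\sum_{j\in\mathbb Z:\ b_{j-1}\le\varphi(a)}b_j. \tag{8}
$$

This also holds if $\varphi(a)<b_1$, because the largest term of the sum exceeds $\varphi(a)$.

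For $\theta=2$ and $U=0$, the largest term in (8) is at most $2\varphi(a)$, so the sum is at most $4\varphi(a)$. For $\theta=e$ and $U$ uniformly distributed, the expectation of the sum is

$$
\int_{-\infty}^{1+\ln(\varphi(a)/\beta)}\beta e^x\,dx=e\,\varphi(a).
$$

So $v\le4$ and $\bar v\le e$, and Corollary 5 applies.

*Lower bounds.* Take the serial system with items $1,\dots,n$, $r_{i+1,i}=1$, $K_i=1$ and $g_i=R^{-2i}$, where $R=n^2$. The route $\pi_i$ of item $i$ consists of the items $1,\dots,i$ and has weight $R^{-2i}$. For $u\in\{1,\dots,n\}$, the set $\{1,\dots,u\}$ shows that

$$
\varphi(R^{2u+1})\le u+n/R\le(1+1/n)u.
$$

Take any strategy. Replace each of its sets by the largest subset of the form $\{1,\dots,i\}$, and order the sets by threshold. Delete the empty sets and those that are not larger than all their predecessors. None of this increases the cost. The sizes of the remaining sets form a sequence of bids, to which we append $n$ if necessary.

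Let $a=R^{2u+1}$. If $z_{\pi_u}<a$, the strategy has paid all bids up to the first that is at least $u$. Otherwise it has paid rent of at least $R^{-2u}a=n^2$, which is at least the sum of all bids. So a strategy with ratio $\rho$ gives a bidder with ratio at most $(1+1/n)\rho$. The same holds for random strategies, by applying the construction to each realization. The result follows from the bidding bounds and Theorem 8. □

The heuristics in this proof run at most $2+\log_2\big(K(V)/K(\{1\})\big)$ copies of the single-item rule. Their sets and thresholds are computed once, from the parametric minimization of the submodular function $K+aH$.

## 5 Optimal on-line heuristics for small serial systems

For a single item the game is ordinary ski rental, with $v=2$ and $\bar v=e/(e-1)$ (Karlin et al., 1994). So Theorem 8 contains the lower bound of Van den Heuvel and Wagelmans (2010).

For a serial system with two items, let $\kappa=K_1/(K_1+K_2)$ and $\eta=g_1/h_1$ be the end product's shares of the setup and holding cost. We treat the case $\kappa<\eta<1$, in which the end product on its own would be set up more often than its component.

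**Proposition 10** *For a serial system with two items and $\kappa<\eta<1$, the smallest worst case ratio of a deterministic on-line heuristic is*

$$
\min\Big\{1+\frac\eta\kappa,\ \ 1+\frac{1-\kappa}{1-\eta},\ \ \frac{3+\sqrt{1+4\kappa\eta}}2\Big\}.
$$

**Proof** By Theorem 8 it suffices to compute $v$. After scaling, $K_1+K_2=h_1=1$ and $\varphi(a)=\min\{a,\ \kappa+(1-\eta)a,\ 1\}$. The breakpoints are $a'=\kappa/\eta$ and $a''=(1-\kappa)/(1-\eta)$. A strategy with finite ratio buys $\{1,2\}$ at some threshold $y$, and the only useful earlier purchase is $\{1\}$.

Without an earlier purchase the ratio is $(y+1)/\varphi(y)$. This is decreasing up to $a'$, monotone between $a'$ and $a''$, and increasing afterwards. Its values at $a'$ and $a''$ are the first two terms.

Now suppose that $\{1\}$ is bought at $x\le y$, and let $\rho$ be the ratio. Stopping the clock just after $x$ gives $\rho\ge1+\kappa/x$. Just after $y$ the cost is

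$$
1+\eta x+\kappa+(1-\eta)y\ \ge\ 1+\eta x+\varphi(y),
$$

so $\rho\ge2+\eta x$. Hence $(\rho-1)(\rho-2)\ge\kappa\eta$, which means that $\rho$ is at least the third term, say $\rho_3$.

For $x=\kappa/(\rho_3-1)\le a'$ and $y=a''$, both of these ratios equal $\rho_3$. The ratio is 1 before $x$ and constant after $y$. In between, the cost is affine and $\varphi$ is concave, so no larger ratio occurs. □

**Example 2** Let $K_1=K_2=\frac12$, $h_1=1$, $h_2=\frac14$ and $r_{21}=1$. The optimal ratio is $\rho=\frac12(3+\sqrt{5/2})\approx2.291$. An optimal heuristic sets up the end product whenever $W(x)$ does, where $x=1/(2\rho-2)\approx0.387$. It sets up both items whenever $W(2)$ does.

In general, the game of a serial system with $n$ items is non-additive multislope ski rental with at most $n+1$ options, the last of which has no rent. Every such instance arises in this way, so known results transfer through Theorem 8. The supremum of the optimal deterministic ratio over serial systems is about $2.47$ for two items and $2.75$ for three (Fujiwara et al., 2016), and $2.95$ for four (Meng, 2026). For a given serial system, the algorithm of Augustine et al. (2008) finds a strategy, and hence a heuristic, whose ratio is within any prescribed tolerance of $v$.

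## 6 A heuristic for several end products

We now allow arbitrary external demand for every item and assume separable setup costs. There is no longer a common list of critical values, so we need a different heuristic.

Each item collects payments in an account and is set up when the account is full. It then passes an amount up to its own setup cost to the accounts of its components. Passing on a budget in this way is an idea from aggregation on trees (Buchbinder et al., 2017; Azar and Touitou, 2019; Ahmadian et al., 2026). Here the network is any acyclic graph, and a component may serve many unrelated demands.

### 6.1 The heuristic

For each item $j$ we keep an account $B_j\in[0,K_j]$ and an estimate $y_j$ of $E_j(t)$. Both are zero in period 1. Fix an order of the items in which components precede the items they go into.

To *draw* a bundle $(q_i)_{i\in V}$, let a parameter $x$ increase continuously from 0, and pay into each account $B_i$ at rate $q_iy_i$. Whenever accounts become full, halt $x$, *renew* the corresponding items in the fixed order, and then continue. This includes accounts that become full at the moment the draw ends. Draws are only bookkeeping and move no stock.

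> **Renewal of item $j$ in period $t$.**
> 1. Put $j$ in $S_t$ and set $B_j=0$.
> 2. Draw the bundle $(r_{ij})_{i\in V}$ until this draw has paid $K_j$ in total, or until $\sum_ir_{ij}y_i=0$. Payments made by nested draws do not count towards this total.
> 3. Set $y_j=\sum_ir_{ij}y_i$.
>
> **Heuristic $G$, period $t\ge2$.** Start with $S_t=\emptyset$ and increase every $y_j$ by $h_j$. Then, for each $j$ in turn, draw the bundle consisting of one unit of $j$ until $x=d_{jt}$.

The draws for the demands $d_{jt}$ are called *external*. Let $D$ be the total amount that they pay, again not counting nested draws. An item may be renewed several times in a period, but it is set up only once.

A renewal of $j$, including its nested renewals, pays only into accounts of items that precede $j$. When it starts, none of these items is being renewed or waiting for renewal. So no account overflows, and no item receives a payment during its own renewal.

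The inequalities $y_j\ge\sum_ir_{ij}y_i$ hold initially. They are preserved by the increase at the start of a period, because $g_j\ge0$. They are also preserved by step 3, which can only lower $y_j$. In particular, after the initial increase the values $y_j$ do not increase within a period.

### 6.2 Analysis

**Lemma 11** *Heuristic $G$ makes finitely many renewals, and $C^G(d)\le K(V)+(L+1)D$.*

**Proof** Let $\ell_j\le L$ be the largest number of items on a route ending in $j$, and consider $\sum_j\ell_jB_j\ge0$. An external payment increases this sum by at most $L$ times its amount. Step 1 of a renewal of $j$ decreases it by $\ell_jK_j$, and the draw in step 2 itself increases it by at most $(\ell_j-1)K_j$. So at any moment, the sum of $K_j$ over all renewals started is at most $L$ times the external payments so far.

The external payments in a period are bounded, so there are finitely many renewals. Between renewals a draw proceeds at a constant rate, so every draw ends. It also follows that the setup cost after period 1 is at most $LD$.

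Let $E_j(t)$ refer to the plan of $G$. We claim that $y_j\ge E_j(t)$ throughout period $t$, after the initial increase. Right after this increase, the claim follows by induction from the right inequality in (2). After a renewal of $j$ we have $j\in S_t$, so

$$
y_j=\sum_ir_{ij}y_i\ge\sum_ir_{ij}E_i(t)=E_j(t).
$$

Thus the external draw for $d_{jt}$ pays at least $d_{jt}E_j(t)$, and the holding cost is at most $D$. □

**Theorem 12** *For every network with $L$ levels, separable setup costs and arbitrary external demands, heuristic $G$ has worst case ratio at most $L+1$.*

**Proof** By Lemma 11 it suffices to show that $D\le C^*(d)-K(V)$. Fix an optimal plan. Let $E_j^*(t)$ be its values in (1), and let $n_j$ be its number of setups of item $j$ after period 1.

Define the *excess* of a payment $q_jy_j\,dx$ in period $t$ as

$$
q_j\max\{y_j-E_j^*(t),\,0\}\,dx.
$$

Let $\mathrm{In}_j$ be the total excess of the payments into account $j$. Let $\mathrm{Out}_j$ be the total excess paid by the draws in the renewals of $j$, and $\mathrm{Ext}$ that paid by the external draws. Every payment belongs to exactly one draw, so

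$$
\mathrm{Ext}=\sum_j(\mathrm{In}_j-\mathrm{Out}_j),\qquad\text{and also}\qquad D\le\mathrm{Ext}+\sum_{j,t}d_{jt}E^*_j(t).
$$

The last sum is the holding cost of the optimal plan. It therefore suffices to prove

$$
\mathrm{In}_j\le\mathrm{Out}_j+n_jK_j\qquad\text{for every }j. \tag{9}
$$

The renewals of $j$ divide the payments into its account into *cycles*, each of which receives at most $K_j$. Consider a cycle that starts in period $p$ and ends in period $p'\ge p$. The first cycle has $p=1$ and the last has $p'=T$.

*Case 1: the optimal plan sets up $j$ in one of the periods $p+1,\dots,p'$.* These ranges are disjoint for different cycles. So there are at most $n_j$ such cycles, and their total excess is at most $n_jK_j$.

*Case 2: it does not.* Let $y$ be the value of $y_j$ at the start of the cycle, and let $y^*=E_j^*(p)$. During the cycle, $y_j$ and $E_j^*(t)$ both increase by exactly $h_j$ per period. Their difference therefore stays equal to $y-y^*$. If $y\le y^*$, the cycle has no excess. This applies in particular to the first cycle, where $y=y^*=0$.

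Suppose that $y>y^*$. Since $y_j\ge y$ during the cycle, the excess is at most a fraction $1-y^*/y$ of each payment. So the cycle receives an excess of at most $(1-y^*/y)K_j$.

Now consider the renewal in period $p$ that opened the cycle. Its draw paid at rate $\lambda=\sum_ir_{ij}y_i$. This rate is nonincreasing and ends at $y>0$, so the draw paid the full amount $K_j$. By (2), its excess accrued at a rate of at least

$$
\lambda-\sum_ir_{ij}E_i^*(p)\ \ge\ \lambda-y^*\ \ge\ (1-y^*/y)\,\lambda.
$$

Hence this renewal contributes at least $(1-y^*/y)K_j$ to $\mathrm{Out}_j$, which covers the excess of the cycle. Different cycles are opened by different renewals, and (9) follows. □

For $L=1$ the bound is 2, which is best possible. We make no claim that the number of renewals per period is polynomial in the input size.

## 7 Discussion and implications

### 7.1 Looking ahead and looking back

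Suppose that a heuristic sees $l$ periods ahead and may revise its decisions of the last $l'$ periods. Its final choice of $S_t$ depends only on demand up to period $t+l+l'$, so the lower bounds of Theorems 8 and 9 apply to it. Consequently, no deterministic heuristic with a guarantee below 4 for all serial systems can be run with a fixed window. This includes the heuristics of Roundy (1993) and Levi et al. (2006).

As in the single-item case, the lower bounds rely on long stretches of zero demand and on an unbounded horizon. The upper bounds hold for every demand sequence.

### 7.2 Relation to multi-level aggregation

In multi-level aggregation, requests arrive at the nodes of a rooted tree and incur waiting cost until a rooted subtree containing them is bought. An assembly system gives an instance with linear waiting costs. Period $t$ becomes a time interval of length $d_t$, and at the start of each period $t\ge2$ a request of weight $w_{\pi_i}$ arrives at each node $i$.

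The arrivals at different nodes are thus proportional, which is why one list of critical values serves all items. Theorem 9 improves the bounds $2L$, $5$ and $e+1$ quoted in the introduction to $4$ and $e$ for these instances (for the first bound, when $L\ge3$). It does not apply to arbitrary arrivals.

## 8 Conclusion

For assembly systems with time-invariant, separable costs, finding a best on-line heuristic is equivalent to solving one rent-or-buy game. For general networks with a single end product, the best uniform guarantees are $4$ and $e$, against $2$ and $e/(e-1)$ for one item. With any number of products and separable setup costs, a ratio of $L+1$ can be guaranteed.

Two questions remain open. The first is the exact ratio of an individual single-product network that is not an assembly system. There $v$ and $\bar v$ are proved only as upper bounds, because Lemma 7 uses unique routes and separable costs. The second is whether the ratio for several end products must grow with the number of levels.
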